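\documentclass[journal]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}

\newcommand{\code}{{\mathcal{C}}}
\newcommand{\Code}{{\mathsf{C}}}
\newcommand{\Out}{{\mathsf{O}}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cL}{{\mathcal{L}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\enc}{\operatorname{enc}}
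\newcommand{\cost}{\operatorname{cost}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\entropy}{\mathsf{h}}

\title{Expander-Based Codes on Which Linear Programming Finds the Nearest Codeword Almost up to the Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every rate $R\in(0,1)$ and every small $\varepsilon>0$, an explicit family of additive expander-based codes is constructed, together with a linear-programming decoder of polynomial size. The alphabet size and the degree of the polynomial depend only on $R$ and $\varepsilon$, and the polytope does not depend on the received word. Whenever the received word is within relative distance $1-R-\varepsilon$ of the code, the optimal solutions are exactly the convex combinations of the nearest codewords. In particular, the decoder corrects every error pattern of relative weight up to $(1-R-\varepsilon)/2$. For concatenated binary codes, the nearest codeword is found up to any radius below the Zyablov bound. The construction uses bounded-degree Cayley graphs of $\SL_3(\ff_p)$. Their expansion is shown to follow from polynomially many inequalities, each involving a logarithmic number of vertices.
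\end{abstract}

\section{Introduction}
\label{sec:introduction}

A linear-programming (LP) decoder~\cite{FWK} minimizes the distance to the received word over a fixed polytope that contains the code. If the minimizer is a codeword, then it is a nearest codeword, and LP duality supplies a proof of this fact. The basic question about such a decoder is how far the received word can be from the code before the minimizer ceases to be a codeword.

A positive fraction of adversarial errors was first shown to be correctable in~\cite{FMSSW}. For binary expander codes, Feldman and Stein~\cite{FS} reached about a quarter of the designed distance (see also~\cite{KS}). Skachek~\cite{Skachek}, building on the nonbinary decoder of~\cite{FSBG}, obtained the fraction $\delta_A\delta_B/4$ over every finite field, where $\delta_A$ and $\delta_B$ are the relative distances of the constituent codes. With Reed--Solomon constituents and overall rate $R$, this fraction is $(1-R)^2/16$. He asked whether LP methods can match the combinatorial decoders of these codes, which correct twice as many errors. Tightening the polytope does not always help: for random low-density parity-check codes, even a linear number of rounds of the Sherali--Adams hierarchy gives little improvement~\cite{GL}.

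Much more is known outside linear programming. Codes based on the construction of Alon, Edmonds and Luby~\cite{AEL} approach the Singleton bound and can be decoded up to half of it~\cite{GI},~\cite{RS}. List decoding reaches the radius $1-R-\varepsilon$, both for algebraic codes~\cite{GR} and for expander-based codes~\cite{JMST},~\cite{ST}. The works closest to ours are~\cite{JST} and~\cite{JMST}. They solve semidefinite programs from the sum-of-squares hierarchy, round the solutions, and finish with a combinatorial decoder of an outer code.

In this work, we show that for suitable codes a single linear program of polynomial size reaches the radius $1-R-\varepsilon$, and that no rounding is needed. For every received word within that distance of the code, the optimal face of the polytope is the convex hull of the nearest codewords. For every other word, the optimal value certifies that there is no codeword within that distance. The codes are explicit and linear over $\ff_2$, and their alphabet size depends only on $R$ and $\varepsilon$. We know of no earlier polynomial-size relaxation, linear or semidefinite, that was proved to be exact up to this radius. The result also covers soft information with a bounded number of likely symbols per position, and this gives binary codes for which the LP is exact up to any radius below the Zyablov bound. Our codes and our polytope differ from those in~\cite{Skachek}, and the degree of the polynomial is a very large constant.

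Two obstacles have to be overcome. First, the analysis in~\cite{JST},~\cite{JMST} applies the spectral gap of the graph to a positive semidefinite matrix of correlations, whereas our linear program guarantees positivity only for small principal submatrices. O'Donnell and Schramm~\cite{OS} showed that such local positivity can replace the global one. For graphs of bounded degree on $n$ vertices, however, their submatrices have order $n^{\Omega(1)}$, and on sparse random graphs that many Sherali--Adams rounds are necessary~\cite{CMM}. We show that for Cayley graphs of $\SL_3(\ff_p)$, polynomially many submatrices of order $O(\log n)$ suffice. The proof starts from Ozawa's sum-of-squares characterization of property~(T)~\cite{Ozawa}.

Second, the method of conditioning~\cite{BRS},~\cite{RT} determines distances only up to a small constant fraction of the length, while the distances to two competing codewords can differ by one. We remove this error by splitting a solution into one part for each nearby codeword and a remainder. All error terms turn out to be small multiples of the mass of the remainder, and the remainder is far from the received word. A locally testable outer code~\cite{DELLM},~\cite{PK} ensures that a solution cannot concentrate around a word which is far from the code.

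Section~\ref{sec:code} describes the codes, and Section~\ref{sec:lp} describes the decoder. Section~\ref{sec:certificate} proves the local certificate of expansion. Section~\ref{sec:correlation} treats solutions with small correlations, and Section~\ref{sec:main} proves the main theorem and its corollaries. Section~\ref{sec:discussion} compares the results with earlier ones.

\section{Code Construction}
\label{sec:code}

Fix $R\in(0,1)$, $\varepsilon\in(0,1-R)$, an integer $\ell\ge1$ and $\tau\in(0,1]$. The last two parameters serve for soft information; for the Hamming metric one takes $\ell=\tau=1$. Constants, including those in the $O(\cdot)$ notation, may depend on these four parameters but not on the code length. We write $\Ex_g$ for the uniform average over an index $g$, and $[k]=\{1,\dots,k\}$.

\subsection{The graphs}

Let $\Gamma=\SL_3(\mathbb{Z})$. Let $S$ consist of the identity and the twelve elementary matrices $I\pm E_{ij}$, $i\ne j$, and put $\nu=\frac1{13}\sum_{x\in S}x$ in the group algebra $\rr[\Gamma]$. The involution of $\rr[\Gamma]$ is given by $x^*=x^{-1}$ for $x\in\Gamma$.

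The group $\Gamma$ has property~(T)~\cite{Kazhdan}. Ozawa~\cite{Ozawa} proved the following for every such group. If $\mu$ is a finitely supported symmetric probability measure whose support generates the group, then $(1-\mu)^2-\kappa'(1-\mu)$ is a finite sum of elements $\xi^*\xi$ of the real group algebra, for some $\kappa'>0$. One can decrease $\kappa'$, since $1-\mu=\frac12\sum_x\mu(x)(1-x)^*(1-x)$. Taking $\mu=\nu^2$ and $\theta=1-\kappa'$, we obtain an absolute constant $\theta\in(0,1)$ and fixed $\xi_1,\dots,\xi_h\in\rr[\Gamma]$ such that
\begin{equation}
(1-\nu^2)(\theta-\nu^2)=\xi_1^*\xi_1+\dots+\xi_h^*\xi_h \; .
\label{eq:ozawa}
\end{equation}

Let $p$ be a sufficiently large prime, $G=\SL_3(\ff_p)$ and $n=|G|$. Reduction modulo $p$ maps $\Gamma$ onto $G$, and $\rr[\Gamma]$ acts on $\rr^G$ by $(\rho(x)\phi)(g)=\phi(x^{-1}g)$. Put $N=\rho(\nu)$, and let $J$ be the $n\times n$ matrix with all entries $1/n$. The matrix $N$ is the symmetric transition matrix of a connected graph with a loop at every vertex. Thus $1$ is a simple eigenvalue and $-1$ is not an eigenvalue. By~(\ref{eq:ozawa}), the square of every other eigenvalue is at most $\theta$, so
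\begin{equation}
\|N^a-J\|\le\theta^{a/2}\qquad\mbox{for all } a\ge1 \; .
\label{eq:gap}
\end{equation}

An \emph{$a$-step list} is a list $(t_j)$ of elements of $G$ obtained by writing down each of the $13^a$ products of $a$ elements of $S$ the same number of times. For such a list,
\[
\Ex_j\,\phi(t_jg)=\Ex_j\,\phi(t_j^{-1}g)=(N^a\phi)(g) \; .
\]
The operator defined in the same way by multiplication on the right is conjugate to $N^a$ under $g\mapsto g^{-1}$, so it also satisfies~(\ref{eq:gap}).

\subsection{The outer code}

We use the following result of~\cite[Sec.~5]{DELLM}, which is based on~\cite{DSW}.

\begin{proposition}
\label{prop:tensor}
For every $r_0<1$ there are $\delta_0,\kappa>0$ and an integer $D_0$ such that, for every sufficiently large multiple $D$ of $D_0$, there is a binary linear code $\code_0$ of length $D$, rate at least $r_0$ and relative distance at least $\delta_0$ with the following property. Let $W'$ be a $D\times D$ array with all rows in $\code_0$, and let $W''$ be one with all columns in $\code_0$. If they differ in $\sigma D^2$ entries, then there is $W\in\code_0\otimes\code_0$ such that the number of rows in which $W$ differs from $W'$, plus the number of columns in which $W$ differs from $W''$, is at most $\sigma D/\kappa$.
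\end{proposition}

Take $r_0=1-\varepsilon/128$, and choose $a_1$ such that
\[
\lambda_1=\theta^{a_1/2}\le\min\{\delta_0/2,\;\kappa/4\} \; .
\]
Fix $D$ and $\code_0$ as in the proposition, with $D$ divisible by $13^{a_1}$, and fix an $a_1$-step list $s_1,\dots,s_D$.

We apply the construction of~\cite{DELLM} to $G$, in its four-partite form (compare~\cite{PK},~\cite{LZ}). The \emph{vertices} are the elements of $G\times\{00,10,01,11\}$. The \emph{squares} are the triples $(g,i,j)\in G\times[D]^2$, and the corners of $(g,i,j)$ are
\[
(g,00),\quad (s_ig,10),\quad (gs_j,01),\quad (s_igs_j,11) \; .
\]
For given $(i,j)$, each vertex is a corner of exactly one square. A binary word indexed by the squares therefore displays a $D\times D$ array at every vertex. The arrays at $(g,00)$ and $(s_ig,10)$ share their $i$th row, and so do those at $(g,01)$ and $(s_ig,11)$. Such a pair, with its label $i$, is called a \emph{row edge}. Similarly, the \emph{column edges} with label $j$ join $(g,00)$ to $(gs_j,01)$ and $(g,10)$ to $(gs_j,11)$.

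A word \emph{violates} a vertex if its array there is not in $\code_0\otimes\code_0$. Let $\Out$ be the code of all words that violate no vertex. It is defined by one constraint $\code_0$ on each of the $4nD$ edges, so its rate is at least $1-\varepsilon/32$.

The outer code is the interleaving $\Out^m$, with $m$ to be chosen below. We write its words as $u=(u_g)_{g\in G}$, where the \emph{block} $u_g\in\cU=\ff_2^{mD^2}$ consists of the $m$ arrays at $(g,00)$. A word of $\cU^G$ violates a vertex if one of its $m$ components does.

Let $u,u^*\in\Out^m$, and let $x_g=\one[u_g\ne u^*_g]$. A nonzero array in $\code_0\otimes\code_0$ has at least $\delta_0D$ nonzero rows. Apply this to a component of $u-u^*$, first at $(g,00)$ and then at $(s_ig,10)$ for each nonzero row $i$. Since row $i'$ at $(s_ig,10)$ belongs to the block $s_{i'}^{-1}s_ig$, we get
\begin{equation}
\delta_0^2\,x_g\le x_g\,(N^{2a_1}x)_g\qquad\mbox{for every } g\in G \; .
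\label{eq:local-distance}
\end{equation}
This inequality involves at most $D^2+1$ blocks. Averaging it and using~(\ref{eq:gap}) gives $\delta_0^2\bar x\le\lambda_1^2\bar x+\bar x^2$, where $\bar x=\Ex_gx_g$. Hence, for every $m$, distinct codewords differ in at least $\delta n$ blocks, where
\[
\delta=\delta_0^2/2 \; .
\]

\begin{proposition}
\label{prop:testable}
There is a constant $A$, independent of $m$ and $n$, with the following property. If $z\in\cU^G$ violates at most $\eta n$ vertices and $3A\eta<\delta$, then $z$ differs from a codeword of $\Out^m$ in at most $2A\eta n$ blocks.
\end{proposition}

The proof follows~\cite{DELLM}. It is given in the Appendix, since we need repeated generators and a constant that does not depend on $m$.

\subsection{The inner code and the final code}

Fix an integer $b\ge32\log_2(2\ell)/\varepsilon$, and put $\Sigma=\ff_2^b$ and $L=2^{\lceil64\ell/\varepsilon\rceil}$. Choose $a_2$ so large that $\lambda=\theta^{a_2}$ and
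\[
\eta_0=\frac{1152\,\lambda}{\varepsilon^2}+\frac{32\sqrt{\ell L}\,(3\lambda)^{1/4}}{\varepsilon}
\]
satisfy
\begin{equation}
(1+12AD^2)\,\eta_0\le\delta/2 \; .
\label{eq:eta}
\end{equation}
Fix an $a_2$-step list $t_1,\dots,t_\Delta$ with $\Delta\ge32D^2/\varepsilon$, and set $m=\lfloor(R+\varepsilon/16)b\Delta/D^2\rfloor$. Then $mD^2\ge(R+\varepsilon/32)b\Delta$. The next lemma is the random-coding argument of~\cite{ZP}.

\begin{lemma}
\label{lemma:inner}
There is an $\ff_2$-linear map $\enc:\cU\to\Sigma^\Delta$ such that:
\begin{enumerate}
\item the images of distinct blocks agree in at most $(R+\varepsilon/8)\Delta$ positions;
\item for any sets $B_1,\dots,B_\Delta\subseteq\Sigma$ of size at most $\ell$, at most $L$ blocks $v$ satisfy $\enc(v)_j\in B_j$ for more than $(R+\varepsilon/8)\Delta$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose the map at random. For given sets, a nonzero block meets the condition in~2) with probability at most $P=(2\ell)^\Delta2^{-(R+\varepsilon/8)b\Delta}$, and $|\cU|P\le2^{-\varepsilon b\Delta/32}\le1/4$. Taking $B_j=\{0\}$ shows that~1) fails with probability at most $1/4$. If~2) fails, then for one of at most $2^{b\ell\Delta}$ choices of sets of size $\ell$, there are $\log_2L$ linearly independent blocks that meet the condition. Their images are independent, so this has probability at most $2^{b\ell\Delta}(|\cU|P)^{\log_2L}\le2^{-b\ell\Delta}\le1/4$.
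\end{IEEEproof}

The last step is that of~\cite{AEL}. Consider the bipartite graph on two copies of $G$ in which $g$ is joined to $t_1g,\dots,t_\Delta g$. We write $\enc(u_g)$ on the edges at the left vertex $g$, and read one code symbol from the edges at each right vertex. Thus the alphabet is $\ff=\Sigma^\Delta$, of size $q=2^{b\Delta}$, and $u\in\Out^m$ gives the word $c\in\ff^G$ defined by
\begin{equation}
(c_{t_jg})_j=\enc(u_g)_j\qquad(g\in G,\ j\in[\Delta]) \; .
\label{eq:ael}
\end{equation}
Let $\Code$ be the set of these words. The map $u\mapsto c$ is one-to-one, and we regard $u$ and $c$ as two descriptions of the same codeword.

\begin{lemma}
\label{lemma:parameters}
The code $\Code$ is $\ff_2$-linear. It has length $n$, rate at least $R$ and relative distance at least $1-R-\varepsilon/4$.
\end{lemma}

\begin{IEEEproof}
The rate is at least $(R+\varepsilon/32)(1-\varepsilon/32)\ge R$. Suppose that two distinct codewords agree on a set of $\beta n$ positions, where $\beta>R+\varepsilon/8$. At least $\delta n$ left vertices carry different blocks, and each of them sends at most a fraction $R+\varepsilon/8$ of its edges into this set. By~(\ref{eq:gap}), $\delta(\beta-R-\varepsilon/8)^2\le\lambda$. By~(\ref{eq:eta}), $\lambda\le\delta(\varepsilon/48)^2$. Hence $\beta\le R+\varepsilon/4$.
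\end{IEEEproof}

\section{Linear-Programming Decoder}
\label{sec:lp}

The \emph{state} of a codeword at $g\in G$ is the pair $(u_g,c_g)$. It lies in the set $\cA=\cU\times\ff$, which has constant size. For $Z\subseteq G$, let $\Code(Z)\subseteq\cA^Z$ be the set of all tuples of states that codewords have on $Z$.

Theorem~\ref{thrm:certificate} below provides families $\cF_{a_1}$ and $\cF_{a_2}$ of $n^{O(1)}$ subsets of $G$, each subset of size $O(\log n)$. Let $\cF$ be their union. A set $Z\subseteq G$ is \emph{$K$-admissible} if $|Z\setminus X|\le K$ for some $X\in\cF$. The decoder solves the problem in Figure~\ref{fig:lp}, for a constant $K$ that is fixed in Section~\ref{sec:main}. The constraints are of the Sherali--Adams type~\cite{SA}, restricted to the admissible sets.

\begin{figure*}[t]
\small\noindent\hrulefill
\begin{align*}
\mbox{\sf Minimize}\qquad
&\cost(f)=\frac1n\sum_{g\in G}\sum_{\alpha\in\ff}\gamma_g^{(\alpha)}f_g^{(\alpha)}\\
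\mbox{\sf subject to}\qquad
&w_{Z,\sigma}\ge0,\qquad\sum_{\sigma'\in\Code(Z)}w_{Z,\sigma'}=1
&&\mbox{for $K$-admissible $Z$ and $\sigma\in\Code(Z)$;}\\
&w_{Z',\sigma'}=\sum_{\sigma\in\Code(Z)\,:\,\sigma|_{Z'}=\sigma'}w_{Z,\sigma}
&&\mbox{for $K$-admissible $Z$, $Z'\subseteq Z$ and $\sigma'\in\Code(Z')$;}\\
&f_g^{(\alpha)}=\sum_{v\,:\,(v,\alpha)\in\Code(\{g\})}w_{\{g\},(v,\alpha)}
&&\mbox{for $g\in G$ and $\alpha\in\ff$.}
\end{align*}
\hrulefill
\caption{The LP problem. Only the objective function depends on the received word.}
\label{fig:lp}
\end{figure*}

There are $n^{O(1)}$ admissible sets. Each $\Code(Z)$ has at most $|\cA|^{O(\log n)}=n^{O(1)}$ elements, which can be listed by Gaussian elimination. The problem can therefore be written down, and solved for rational costs, in polynomial time. Let $\cQ$ be the projection of the feasible set onto the variables $f$. As in~\cite{Skachek}, let $\Xi(c)$ be the vector with entries $\one[c_g=\alpha]$, and write $\cost(c)$ for $\cost(\Xi(c))$. Point masses show that $\Xi(c)\in\cQ$ for every $c\in\Code$. Hence a codeword that is optimal in $\cQ$ is also optimal in $\Code$.

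{\em Definition:} The costs are \emph{$(\ell,\tau)$-bounded} if all $\gamma_g^{(\alpha)}$ lie in $[0,1]$ and each of the lists
\[
\Lambda_g=\{\alpha\in\ff\;:\;\gamma_g^{(\alpha)}<\tau\}
\]
has at most $\ell$ elements.

For a received word $y\in\ff^G$, the costs $\gamma_g^{(\alpha)}=\one[\alpha\ne y_g]$ are $(1,1)$-bounded, and $\cost(c)$ is the relative Hamming distance between $c$ and $y$.

A feasible $w$ will be called a \emph{$K$-local distribution}. We write $\Pr$ and $\Ex_w$ for probabilities and expectations that concern the states on an admissible set; they do not depend on which such set is used. We also use experiments that first choose some positions at random and then draw the states at those positions from $w$. Let $\cH$ be an event of positive probability that is determined by $j\le K$ chosen positions and their states. The union of these positions with a $(K-j)$-admissible set is $K$-admissible. Conditioning on $\cH$ therefore gives a $(K-j)$-local distribution.

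\section{Local Certificate of Expansion}
\label{sec:certificate}

For a positive semidefinite matrix $H$, the bound in the following theorem is immediate from~(\ref{eq:gap}). The theorem shows that it is enough to know positivity on a few small sets.

\begin{theorem}
\label{thrm:certificate}
For every fixed $a\ge1$ and all sufficiently large $p$, one can compute in polynomial time a family $\cF_a$ of $n^{O(1)}$ subsets of $G=\SL_3(\ff_p)$, each of size $O(\log n)$, with the following property. Let $H$ be a real symmetric matrix indexed by $G$, whose principal submatrices on all pairs and on all members of $\cF_a$ are positive semidefinite. Then
\begin{equation}
\frac1n\tr(HN^{2a})\le2\theta^a\,\Ex_gH(g,g)+\big|\Ex_{g,g'}H(g,g')\big| \; .
\label{eq:certificate}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $T=O(\log n)$ be the least integer with $n\theta^T\le\theta^a/2$. Multiply~(\ref{eq:ozawa}) by the two geometric sums $\sum_{j<T}\nu^{2j}$ and $\sum_{i<a}\theta^{a-1-i}\nu^{2i}$. Since the left-hand side of~(\ref{eq:ozawa}) commutes with $\nu=\nu^*$, we obtain
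\begin{multline}
(1-\nu^{2T})(\theta^a-\nu^{2a})\\
=\sum_{i=0}^{a-1}\sum_{j=0}^{T-1}\sum_{l=1}^{h}\theta^{a-1-i}\,(\xi_l\nu^{i+j})^*(\xi_l\nu^{i+j}) \; .
\label{eq:telescope}
\end{multline}
There are only $aTh=O(\log n)$ squares in this sum. The elements that are squared have large supports, but their coefficients have bounded absolute sum. We can thus replace them by averages of few random terms, as in Maurey's empirical method.

Fix a set $\Omega_0\subset\Gamma$ that contains the supports of all $\xi_l$ and whose size is a power of $13$. Let $B=|\Omega_0|\max_{l,x}|\xi_l(x)|$, and put
\[
k=1+\lceil2aThB^2/\theta^a\rceil=O(\log n) \; .
\]
The size of $\Omega=\Omega_0\times S^{a+T}$ is a power of $13$. It is polynomial in $n$, and it is at least $k$ for large $n$. Identify $\Omega$ with a finite field. The values of a random affine function at $k$ fixed distinct points form a tuple $(\omega_1,\dots,\omega_k)$ of uniform and pairwise independent elements of $\Omega$. There are $|\Omega|^2$ such tuples.

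Consider one element $\psi=\xi_l\nu^{e}$ from~(\ref{eq:telescope}). For $\omega=(x_0,x_1,\dots,x_{a+T})\in\Omega$, put $\bar\omega=x_0x_1\cdots x_e$ and $\beta(\omega)=|\Omega_0|\,\xi_l(x_0)$. Then $\psi=\Ex_\omega\,\beta(\omega)\bar\omega$ and $|\beta(\omega)|\le B$. We include in $\cF_a$ the sets
\[
\{\bar\omega_1^{-1}g,\dots,\bar\omega_k^{-1}g\} \; ,
\]
for all $\psi$, all $g\in G$ and all the tuples above.

Let $v_g$ be row $g$ of $\rho(\psi)$, written as a column, and let $\mathbf{e}_g$ denote the unit vectors. Then $v_g=\Ex_\omega\,\beta(\omega)\mathbf{e}_{\bar\omega^{-1}g}$. The random vector
\[
\hat v_g=\frac1k\sum_{i=1}^k\beta(\omega_i)\,\mathbf{e}_{\bar\omega_i^{-1}g}
\]
is supported on a member of $\cF_a$, so $\hat v_g^{\sf T}H\hat v_g\ge0$. Taking expectations and using pairwise independence gives
\[
0\le\frac{k-1}{k}\,v_g^{\sf T}Hv_g+\frac{B^2}{k}\,\Ex_\omega H(\bar\omega^{-1}g,\bar\omega^{-1}g) \; .
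\]
Summation over $g$ yields $\tr(H\rho(\psi^*\psi))\ge-B^2\tr(H)/(k-1)$. By~(\ref{eq:telescope}) and the choice of $k$,
\begin{equation}
\tr\big(H(I-N^{2T})(\theta^aI-N^{2a})\big)\ge-\frac{\theta^a}{2}\tr(H) \; .
\label{eq:almost-positive}
\end{equation}

The matrix that multiplies $H$ in~(\ref{eq:almost-positive}) equals
\[
\theta^aI-N^{2a}+(1-\theta^a)J-E \; ,
\]
where $E=(N^{2T}-J)(\theta^aI-N^{2a})$. By~(\ref{eq:gap}), the entries of $E$ are at most $\theta^T$ in absolute value. Positivity on pairs gives $2|H(g,g')|\le H(g,g)+H(g',g')$, and so
\[
|\tr(HE)|\le n\theta^T\tr(H)\le\frac{\theta^a}{2}\tr(H) \; .
\]
Therefore $\tr(HN^{2a})\le2\theta^a\tr(H)+|\tr(HJ)|$, which is~(\ref{eq:certificate}).
\end{IEEEproof}

For an $a$-step list $(t_j)$, the left-hand side of~(\ref{eq:certificate}) equals $\Ex_{g,j,j'}H(t_jg,t_{j'}g)$. In our applications, $H(g,g')$ is determined by the joint distribution of the states at $g$ and $g'$, and the restriction of $H$ to every admissible set is a Gram matrix. The hypothesis of the theorem is then satisfied.

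Put $K_0=D^2+\Delta+1$. The first application shows that local distributions respect the distance of the outer code.

\begin{corollary}
\label{cor:distance}
Let $w$ be $K_0$-local, and let $u^*$ be a codeword. Then
\[
\Ex_{g,g'}\Pr[u_g\ne u^*_g,\;u_{g'}\ne u^*_{g'}]\ge\delta\,\Ex_g\Pr[u_g\ne u^*_g] \; .
\]
\end{corollary}

\begin{IEEEproof}
Let $H(g,g')=\Ex_w[x_gx_{g'}]$, where $x_g=\one[u_g\ne u^*_g]$. Inequality~(\ref{eq:local-distance}) holds with probability one under $w$. Hence $\delta_0^2\,\Ex_gH(g,g)\le\frac1n\tr(HN^{2a_1})$. Apply~(\ref{eq:certificate}), and note that $2\theta^{a_1}\le\delta_0^2/2$.
\end{IEEEproof}

\section{Solutions with Small Correlations}
\label{sec:correlation}

Fix lists $\Lambda_g\subseteq\ff$ of size at most $\ell$. The \emph{agreement} of a local distribution is
\[
\agr(w)=\Ex_g\Pr[c_g\in\Lambda_g] \; ,
\]
and the agreement of a codeword is that of its point mass. Let $\cor(w)$ be the average, over independent $g,g'\in G$, of the $\ell_1$ distance between the joint distribution of the states at $g$ and $g'$ and the product of its marginals. The following lemma is from~\cite{BRS},~\cite{RT}.

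\begin{lemma}
\label{lemma:conditioning}
Let $\zeta\in(0,1)$ and $K_1(\zeta)=\lceil2\zeta^{-4}\ln|\cA|\rceil$. Let $w$ be $K$-local, where $K>K_1(\zeta)$. There is a set of at most $K_1(\zeta)$ positions such that, with probability at least $1-\zeta$ over their states, the conditioned distribution $w'$ has $\cor(w')\le\zeta$.
\end{lemma}

\begin{IEEEproof}
Write $\sigma_g$ for the state at $g$, and choose $g,g_1,\dots,g_{K_1}$ independently. The mutual information between $\sigma_g$ and $(\sigma_{g_1},\dots,\sigma_{g_{K_1}})$ is at most $\ln|\cA|$. By the chain rule, for some $j<K_1$ and some fixed $g_1,\dots,g_j$,
\[
\Ex_{g,g'}\,I(\sigma_g;\sigma_{g'}\mid\sigma_{g_1},\dots,\sigma_{g_j})\le\zeta^4/2 \; .
\]
By the inequalities of Pinsker and Jensen, the mean of $\cor(w')$ is at most $\zeta^2$. Markov's inequality completes the proof.
\end{IEEEproof}

The next lemma shows that small correlations and large agreement force a local distribution to be almost a single codeword. Its second step uses the tensoring argument of~\cite{BRS}, and its third step is akin to the rigidity argument of~\cite{ST}.

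\begin{lemma}
\label{lemma:concentration}
Let $w$ be $K_0$-local, with $\agr(w)\ge R+\varepsilon/4$ and $\cor(w)\le\zeta\le\lambda$. Then there is a codeword $u^*$ such that
\[
\Ex_g\Pr[u_g\ne u^*_g]\le2\zeta/\delta \; .
\]
\end{lemma}

\begin{IEEEproof}
{\em Step 1: most blocks lie in short lists.}
Put $\chi_g=\one[c_g\in\Lambda_g]$ and $Y_g=\Ex_j\chi_{t_jg}$. The matrix
\[
H(g,g')=\Ex_w\big[(\chi_g-\agr(w))(\chi_{g'}-\agr(w))\big]
\]
has diagonal entries at most $1$. Its average entry is $\Ex_{g,g'}\Cov(\chi_g,\chi_{g'})$, which is at most $\zeta$ in absolute value. Theorem~\ref{thrm:certificate} gives
\begin{equation}
\Ex_g\,\Ex_w\big[(Y_g-\agr(w))^2\big]\le3\lambda \; .
\label{eq:variance}
\end{equation}
Let $\cM_g$ be the set of blocks $v$ such that $\enc(v)_j\in\{\alpha_j:\alpha\in\Lambda_{t_jg}\}$ for more than $(R+\varepsilon/8)\Delta$ indices $j$. By Lemma~\ref{lemma:inner}, $|\cM_g|\le L$. If $u_g\notin\cM_g$, then $Y_g\le R+\varepsilon/8$ by~(\ref{eq:ael}). Hence
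\begin{equation}
\Ex_g\Pr[u_g\notin\cM_g]\le192\lambda/\varepsilon^2 \; .
\label{eq:outside}
\end{equation}
Call $g$ \emph{good} if $\Ex_wY_g\ge R+3\varepsilon/16$. By~(\ref{eq:variance}), at most a fraction $768\lambda/\varepsilon^2$ of the positions are not good.

{\em Step 2: correlations along the edges are small.}
On any admissible set containing $g$, regard the centered versions $X_{g,\alpha}$ of $\one[c_g=\alpha]$ and $V_{g,v}$ of $\one[u_g=v]$ as vectors, with the covariance as inner product. Define
\[
\Theta_g=\sum_{\alpha\in\ff}X_{g,\alpha}\otimes X_{g,\alpha} \; ,\qquad
\Phi_g=\sum_{v\in\cU}V_{g,v}\otimes V_{g,v} \; .
\]
The norm of each of these vectors is at most the sum of the corresponding variances, and so at most $1$. The matrix
\[
H(g,g')=\langle\Theta_g,\Theta_{g'}\rangle=\sum_{\alpha,\alpha'}\Cov(X_{g,\alpha},X_{g',\alpha'})^2
\]
has average entry at most $\cor(w)$. Theorem~\ref{thrm:certificate} gives $\Ex_g\|\Ex_j\Theta_{t_jg}\|^2\le3\lambda$. By the Cauchy--Schwarz inequality on the sets $\{g,t_1g,\dots,t_\Delta g\}$,
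\begin{multline}
\Ex_{g,j}\sum_{\alpha,v}\Cov(X_{t_jg,\alpha},V_{g,v})^2\\
=\Ex_g\langle\Ex_j\Theta_{t_jg},\Phi_g\rangle\le\sqrt{3\lambda} \; .
\label{eq:edge-cov}
\end{multline}

{\em Step 3: most blocks are almost deterministic.}
Write $\pi_g(v)=\Pr[u_g=v]$, and define
\begin{align*}
d_g(v)&=\Ex_j\sum_{\alpha\in\Lambda_{t_jg}\,:\,\alpha_j\ne\enc(v)_j}\Pr[c_{t_jg}=\alpha] \; ,\\
I_g&=\sum_{v\in\cM_g}\pi_g(v)\,d_g(v) \; .
\end{align*}
If $\alpha_j\ne\enc(v)_j$, then the events $c_{t_jg}=\alpha$ and $u_g=v$ are disjoint, so the product of their probabilities is the absolute value of their covariance. For given $g$ and $j$, at most $\ell L$ pairs $(\alpha,v)$ contribute to $I_g$. Thus~(\ref{eq:edge-cov}) implies
\begin{equation}
\Ex_gI_g\le\sqrt{\ell L}\,(3\lambda)^{1/4} \; .
\label{eq:incompatible}
\end{equation}

Let $g$ be good, and let $v\ne v'$. At an index $j$ where $\enc(v)$ and $\enc(v')$ differ, $\alpha_j$ differs from at least one of them. By Lemma~\ref{lemma:inner},
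\[
d_g(v)+d_g(v')\ge\Ex_wY_g-(R+\varepsilon/8)\ge\varepsilon/16 \; .
\]
Multiply by $\pi_g(v)\pi_g(v')$ and sum over the ordered pairs of distinct elements of $\cM_g$. It follows that two independent samples from $\pi_g$ are distinct and both in $\cM_g$ with probability at most $32I_g/\varepsilon$. For every $g$, let $z_g$ be a most likely value of $u_g$. For good $g$ we obtain
\begin{align*}
1-\pi_g(z_g)&\le1-\sum_v\pi_g(v)^2\\
&\le2\Pr[u_g\notin\cM_g]+32I_g/\varepsilon \; .
\end{align*}
Using~(\ref{eq:outside}),~(\ref{eq:incompatible}) and the bound on the number of positions that are not good, we get $\Ex_g\Pr[u_g\ne z_g]\le\eta_0$.

{\em Step 4: passing to a codeword.}
If $z$ violates a vertex, then with probability one $u$ differs from $z$ on one of the $D^2$ squares at that vertex. Every square has four corners, and every block has $D^2$ squares. Hence $z$ violates at most $4D^2\eta_0n$ vertices. By Proposition~\ref{prop:testable} and~(\ref{eq:eta}), there is a codeword $u^*$ with
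\[
\bar x=\Ex_g\Pr[u_g\ne u^*_g]\le(1+8AD^2)\eta_0\le\delta/2 \; .
\]
Corollary~\ref{cor:distance} now gives $\delta\bar x\le\bar x^2+\cor(w)\le\delta\bar x/2+\zeta$.
\end{IEEEproof}

Let $\cL$ be the set of codewords with agreement at least $R+\varepsilon/4$. Constant bounds on such lists are known~\cite{JMST},~\cite{ST}. The bound that we need follows from the last two lemmas.

\begin{corollary}
\label{cor:list}
There is a constant $M$, independent of $n$ and of the lists $\Lambda_g$, such that $|\cL|\le M$.
\end{corollary}

\begin{IEEEproof}
Assume that $\cL\ne\emptyset$. The uniform distribution on $\cL$ is $K$-local for every $K$, and all its conditionings have agreement at least $R+\varepsilon/4$. Apply Lemma~\ref{lemma:conditioning} with $\zeta=\min\{\lambda,\delta^2/8\}$. Some outcome of probability at least $\frac12|\cA|^{-K_1(\zeta)}$ has correlation at most $\zeta$. By Lemma~\ref{lemma:concentration}, given this outcome, the expected fraction of blocks that differ from those of some codeword $u^*$ is at most $\delta/4$. So $u^*$ itself has conditional probability at least $3/4$. It follows that $|\cL|\le3|\cA|^{K_1(\zeta)}$.
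\end{IEEEproof}

\section{Finding the Nearest Codeword}
\label{sec:main}

We now fix the remaining constants. Choose positive integers $k_0,k_1,k_2$ and a number $\zeta>0$, in this order, such that
\begin{gather}
M^2(1-\delta)^{k_0}\le\frac12 \; ,\qquad k_1\ge\frac{8\Delta}{\tau\varepsilon} \; ,
\label{eq:k01}\\
2M(2k_0+k_1)(1-\delta)^{k_2}\le\frac{\varepsilon}{16} \; ,
\label{eq:k2}\\
\zeta\le\min\Big\{\lambda,\;\frac{\delta}{4k_2},\;\frac{\varepsilon\delta}{8\Delta}\Big\} \; .
\label{eq:zeta}
\end{gather}
Set $K=K_0+K_1(\zeta)+2(k_0+k_1)+k_2+1$. With this value, all the experiments below are well defined, and all the conditioned distributions are $K_0$-local.

Let $w$ be $K$-local. Enumerate the codewords of $\cL$ as $u^1,u^2,\dots$, with the corresponding words $c^1,c^2,\dots$ in $\Code$. A \emph{probe} consists of two independent parts. The first is a tuple of $k_0$ independent uniform positions, conditioned on the event that the restrictions of the $u^i$ to it are pairwise distinct. By~(\ref{eq:k01}), this event has probability at least $1/2$. The second part is a tuple of $k_1$ independent uniform positions. For $1\le i\le|\cL|$, define the following events:
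\begin{itemize}
\item $\cE_i$: the blocks of $u$ agree with those of $u^i$ on the whole probe;
\item $\cD_i$: they differ at one further uniform position;
\item $\cT_i$: they agree at each of $k_2$ further uniform positions.
\end{itemize}
The positions used by these three events are chosen independently. The events $\cE_i$ are disjoint. Let $\cE_0$ be the event that none of them occurs, and put $p_i=\Pr[\cE_i]$ for $i\ge0$.

In the next two lemmas, it is essential that the bounds are proportional to $p_0$, which can be arbitrarily small.

\begin{lemma}
\label{lemma:deviation}
$\sum_{i\ge1}\Pr[\cE_i\cap\cD_i]\le p_0/k_1$.
\end{lemma}

\begin{IEEEproof}
For $j\in[k_1]$, let $\cE_{i,j}$ be the event that $u$ differs from $u^i$ at the $j$th entry of the second part of the probe, and agrees with $u^i$ at all the other entries of both parts. The first part determines $i$. Hence the events $\cE_{i,j}$ are pairwise disjoint and contained in $\cE_0$. Letting the $j$th entry play the role of the position in $\cD_i$, we see that $\Pr[\cE_{i,j}]\ge\Pr[\cE_i\cap\cD_i]$. Summation over $i$ and $j$ proves the lemma.
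\end{IEEEproof}

\begin{lemma}
\label{lemma:no-return}
$\sum_{i\ge1}\Pr[\cE_0\cap\cT_i]\le\varepsilon p_0/16$.
\end{lemma}

\begin{IEEEproof}
Fix $i\ge1$. We use two inequalities. In both, $\cH$ is an event whose positions are chosen independently of those of the other events that appear. The first is
\begin{equation}
\Pr[\cH\cap\cD_i\cap\cT_i]\le(1-\delta)^{k_2}\Pr[\cH\cap\cD_i] \; .
\label{eq:decay}
\end{equation}
To prove it, condition on $\cH$ and on agreement at the first $j$ positions of $\cT_i$, and apply Corollary~\ref{cor:distance}. It shows that requiring agreement at one more position multiplies the joint probability with $\cD_i$ by at most $1-\delta$. (If the conditioning event has probability zero, there is nothing to prove.) Repeating this for $j=0,\dots,k_2-1$ gives~(\ref{eq:decay}).

The second inequality is
\begin{equation}
\Pr[\cH\setminus\cE_i]\le k_*\Pr[\cH\cap\cD_i] \; ,\qquad k_*=2k_0+k_1 \; .
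\label{eq:union}
\end{equation}
This is the union bound over the entries of the probe, since each entry of the first part takes any given value with probability at most $2/n$.

Take a second, independent probe, and let $\cE_i'$ be the event that $u$ agrees with $u^i$ on it. Since $\cE_0$ and $\cE_i$ are disjoint,
\[
\cE_0\cap\cT_i\subseteq\big((\cE_0\cap\cT_i)\setminus\cE_i'\big)\cup\big((\cE_i'\cap\cT_i)\setminus\cE_i\big) \; .
\]
Apply~(\ref{eq:union}) and then~(\ref{eq:decay}) to both events on the right. By Lemma~\ref{lemma:deviation},
\begin{align*}
\Pr[\cE_0\cap\cT_i]&\le k_*(1-\delta)^{k_2}\big(\Pr[\cE_0\cap\cD_i]+\Pr[\cE_i'\cap\cD_i]\big)\\
&\le2k_*(1-\delta)^{k_2}p_0 \; .
\end{align*}
It remains to sum over $i$ and use~(\ref{eq:k2}).
\end{IEEEproof}

Each symbol $c_g$ is determined by $\Delta$ blocks, and each block is used $\Delta$ times. Therefore, for every $K_0$-local distribution and every codeword $u^*$,
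\begin{equation}
\Ex_g\Pr[c_g\ne c^*_g]\le\Delta\,\Ex_g\Pr[u_g\ne u^*_g] \; .
\label{eq:blocks-symbols}
\end{equation}

\begin{lemma}
\label{lemma:remainder}
Suppose that $p_0>0$, and let $w^0$ be $w$ conditioned on $\cE_0$. Then $\agr(w^0)\le R+3\varepsilon/4$.
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lemma:conditioning} to $w^0$. Call an outcome $w'$ \emph{exceptional} if $\cor(w')\le\zeta$ and $\agr(w')\ge R+\varepsilon/2$. For such an outcome, Lemma~\ref{lemma:concentration} gives a codeword $u^*$ with $\Ex_g\Pr[u_g\ne u^*_g]\le2\zeta/\delta$ under $w'$. By~(\ref{eq:blocks-symbols}) and~(\ref{eq:zeta}), the agreement of $u^*$ is at least $R+\varepsilon/4$. Thus $u^*=u^i$ for some $i$, and under $w'$ the event $\cT_i$ has probability at least $1-2k_2\zeta/\delta\ge1/2$.

By Lemma~\ref{lemma:no-return}, the probabilities of the events $\cT_i$ under $w^0$ add up to at most $\varepsilon/16$. Hence the exceptional outcomes have total probability at most $\varepsilon/8$. The outcomes with $\cor(w')>\zeta$ have total probability at most $\zeta\le\varepsilon/8$. All other outcomes have agreement below $R+\varepsilon/2$, and $\agr(w^0)$ is the mean of $\agr(w')$.
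\end{IEEEproof}

We can now prove our main result.

\begin{theorem}
\label{thrm:main}
Fix $R\in(0,1)$, $\varepsilon\in(0,1-R)$, an integer $\ell\ge1$ and $\tau\in(0,1]$. There are arbitrarily large powers of two $q$ such that the following holds for every sufficiently large prime $p$ and $n=|\SL_3(\ff_p)|$. One can construct, in time $n^{O(1)}$, an $\ff_2$-linear code $\Code$ of length $n$ over an alphabet of size $q$, and a linear program whose feasible set projects onto a polytope $\cQ\supseteq\Xi(\Code)$, such that:
\begin{enumerate}
\item $\Code$ has rate at least $R$ and relative distance at least $1-R-\varepsilon/4$;
\item for all $(\ell,\tau)$-bounded costs, every $f\in\cQ$ with
\begin{equation}
\cost(f)\le\min\Big\{\min_{c\in\Code}\cost(c),\;\tau(1-R-\varepsilon)\Big\}
\label{eq:hypothesis}
\end{equation}
is a convex combination of the vectors $\Xi(c)$ of codewords of minimum cost.
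\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take the code of Section~\ref{sec:code}, where $\Delta$ can be chosen arbitrarily large, and the problem in Figure~\ref{fig:lp}. The code $\code_0$, the map $\enc$ and the set $\Omega_0$ have constant size, so the construction takes polynomial time. Part~1) is Lemma~\ref{lemma:parameters}.

Let $f$ satisfy~(\ref{eq:hypothesis}), and let $w$ be a $K$-local distribution that projects to $f$. Define $\cL$ and the events above from the lists $\Lambda_g$ of the given costs. We split $\cost(f)$ according to the events $\cE_i$.

Suppose that $p_0>0$. The costs lie in $[0,1]$, so by~(\ref{eq:blocks-symbols}) the contribution of $\cE_i$, $i\ge1$, is at least
\[
p_i\cost(c^i)-\Delta\Pr[\cE_i\cap\cD_i] \; .
\]
A symbol outside $\Lambda_g$ costs at least $\tau$. By Lemma~\ref{lemma:remainder}, the contribution of $\cE_0$ is therefore at least $p_0\tau(1-R-3\varepsilon/4)$. Lemma~\ref{lemma:deviation} and~(\ref{eq:k01}) now give
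\[
\cost(f)\ge\sum_{i\ge1}p_i\cost(c^i)+p_0\,\tau(1-R-7\varepsilon/8) \; .
\]
Since $\sum_{i\ge0}p_i=1$ and $p_0>0$, this contradicts~(\ref{eq:hypothesis}).

Hence $p_0=0$. By Lemma~\ref{lemma:deviation}, the event $\cE_i\cap\{u_g\ne u^i_g\}$ has probability zero for every $i\ge1$ and every $g\in G$. Consequently, $f=\sum_{i\ge1}p_i\,\Xi(c^i)$. By~(\ref{eq:hypothesis}), every $c^i$ with $p_i>0$ has minimum cost.
\end{IEEEproof}

\begin{corollary}
\label{cor:hamming}
Take $\ell=\tau=1$ in the construction above, and use the Hamming costs of a received word $y$.
\begin{enumerate}
\item If $y$ is within distance $(1-R-\varepsilon)n$ of $\Code$, then the optimal face of $\cQ$ is the convex hull of the nearest codewords. Otherwise, the optimal value exceeds $1-R-\varepsilon$.
\item If $y$ is obtained from a codeword $c$ by at most $(1-R-\varepsilon)n/2$ errors, then $\Xi(c)$ is the unique optimum.
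\item Fix a codeword $c$ and any set of at most $(1-R-\varepsilon)n$ positions. If the symbols at these positions are replaced by independent, uniformly distributed wrong symbols, then $\Xi(c)$ is the unique optimum with probability at least $1-2^{-n}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Parts~1) and~2) are immediate from Theorem~\ref{thrm:main}. For~3), we bound the probability that $c$ is not the unique nearest codeword, by a standard argument (compare~\cite{RU}). Any $k=\lfloor(R+\varepsilon/4)n\rfloor+1$ positions determine a codeword. A competitor $c'\ne c$ agrees with $y$ on a set $Z$ of at least $(R+\varepsilon)n$ positions, fewer than $k$ of which are free of errors. Fix such a set $Z$, and expose $y$ on $k$ of its positions, including all the error-free ones. This leaves at most one candidate for $c'$. For large $n$, at least $\varepsilon n/2$ positions of $Z$ remain, and each matches with probability at most $1/(q-1)$, independently. The failure probability is thus at most $2^n(q-1)^{-\varepsilon n/2}\le2^{-n}$, because $q\ge2^{32/\varepsilon}$.
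\end{IEEEproof}

When there are several nearest codewords, the lexicographically smallest optimal $f$ is a vertex of the optimal face, and so it is one of them.

For the binary case, let $\entropy_2$ be the binary entropy function, and let
\[
\delta_{\rm Z}(R')=\max_{R'\le r\le1}\,(1-R'/r)\,\entropy_2^{-1}(1-r)
\]
be the Zyablov bound.

\begin{corollary}
\label{cor:binary}
For every $R'\in(0,1)$ and every positive $\varrho<\delta_{\rm Z}(R')$, there is an explicit infinite family of binary linear codes of rate at least $R'$, with LP decoders of polynomial size, such that the following holds. For every received word within relative distance $\varrho$ of the code, the optimal face is the convex hull of the nearest codewords.
\end{corollary}

\begin{IEEEproof}
Choose $r\in(R',1)$, $\tau<\entropy_2^{-1}(1-r)$ and $\varepsilon>0$ such that $R=R'/r$ satisfies $\tau(1-R-\varepsilon)\ge\varrho$, with $\tau>0$. By~\cite{ZP}, there is an $\ell$ such that, in every sufficiently large dimension, some binary linear code of rate at least $r$ has at most $\ell$ codewords in each ball of relative radius $\tau$. Apply Theorem~\ref{thrm:main} with a large $q$, and concatenate $\Code$ with such a code of dimension $\log_2q$.

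Map $f\in\cQ$ linearly to the vector whose $g$th segment is the average of the binary encodings of the symbols $\alpha$, with weights $f_g^{(\alpha)}$. The relative $\ell_1$ distance from this vector to the received word is $\cost(f)$, where $\gamma_g^{(\alpha)}$ is the relative distance between the encoding of $\alpha$ and the $g$th received segment. These costs are $(\ell,\tau)$-bounded, so Theorem~\ref{thrm:main} applies.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:radii} compares the large-alphabet guarantee of~\cite{Skachek} with Corollary~\ref{cor:hamming}, in the limit $\varepsilon\to0$. By the Singleton bound, no code and no decoder can improve the second row. The third row is the list-decoding capacity for large alphabets. It is also the largest fraction of random errors that any code of rate $R$ can correct.

\begin{table*}[t]
\centering
\begin{tabular}{||l||c|c|c|c|c||}
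\hline\hline
Rate $R$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline\hline
Adversarial errors corrected in~\cite{Skachek}: $(1-R)^2/16$ & 0.0506 & 0.0306 & 0.0156 & 0.0056 & 0.0006\\
\hline
Adversarial errors corrected here: $(1-R)/2$ & 0.45 & 0.35 & 0.25 & 0.15 & 0.05\\
\hline
Radius of exact nearest-neighbor decoding here: $1-R$ & 0.9 & 0.7 & 0.5 & 0.3 & 0.1\\
\hline\hline
\end{tabular}
\vspace{1ex}
\caption{Limiting relative radii of LP decoders over large alphabets.}
\label{tab:radii}
\end{table*}

A nearest codeword within the radius $1-R-\varepsilon$ can already be found by list decoding, and for the codes of~\cite{ST} this takes nearly linear time. Likewise, list decoding of binary codes up to the Zyablov bound is known~\cite{GR}. Theorem~\ref{thrm:main} does not improve these running times. It shows that one fixed polytope, with a description of polynomial size, has no fractional optimal vertex for any of these received words.

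The linear program of~\cite{Skachek} has linear size, whereas ours has size $n^{O(1)}$ with an exponent that grows rapidly as $\varepsilon\to0$. We do not know whether nearly linear size is possible. Our codes are linear over $\ff_2$ but not over the full alphabet, and we do not know whether $\ff_q$-linear codes can reach the same radius. Finally, for binary codes there remains the gap between the Zyablov bound and the list-decoding capacity.

\appendix

{\sl Proof of Proposition~\ref{prop:testable}.}

First let $m=1$. We show that a word $z$ which violates at most $\eta n$ vertices is within $A\eta n$ blocks of $\Out$. For each vertex $v$, let $W_v$ be the array of $z$ at $v$ if $v$ is not violated, and the zero array otherwise. Call an edge \emph{disputed} if the arrays at its endpoints differ on the row or column that they share. There are at most $2D\eta n$ disputed edges. As long as their number can be reduced by replacing a single $W_v$ with another element of $\code_0\otimes\code_0$, make such a replacement. This stops after at most $2D\eta n$ steps. Let $\mu$ be the final number of disputed edges.

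If $\mu=0$, then the arrays $W_v$ form a codeword that differs from $z$ in at most $(2D+1)\eta n$ blocks. Assume that $\mu>0$. Let $Dx(v)$ be the number of disputed edges at $v$, so that $\|x\|_1=2\mu/D$.

Fix $v$. Let $v_1,\dots,v_D$ be its neighbors along the row edges, and let $v^1,\dots,v^D$ be its neighbors along the column edges. Form $W'$ by taking row $i$ from $W_{v_i}$, and $W''$ by taking column $j$ from $W_{v^j}$. If $W'$ and $W''$ differ at $(i,j)$, then the $j$th column edge at $v_i$ or the $i$th row edge at $v^j$ is disputed. No replacement of $W_v$ reduces the number of disputed edges, so Proposition~\ref{prop:tensor} gives
\[
\kappa\,x(v)\le\Ex_i\,x(v_i)+\Ex_j\,x(v^j) \; .
\]
Each of the two averages on the right permutes the four classes of vertices, and acts between the classes by an operator within $\lambda_1$ of $J$. Hence $\kappa\|x\|_2\le2\lambda_1\|x\|_2+2\|x\|_1/\sqrt n$. Since $\lambda_1\le\kappa/4$,
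\begin{equation}
\|x\|_2\le\frac{8\mu}{\kappa D\sqrt n} \; .
\label{eq:x-norm}
\end{equation}

Let $\chi$ be the indicator vector of the disputed edges. For an edge $e$, let $(P\chi)(e)$ be the fraction of the $D$ squares containing $e$ in which the opposite edge is disputed. If $e$ is disputed and has endpoints $v$ and $v'$, then $W_v$ and $W_{v'}$ differ on at least $\delta_0D$ of these squares, and each such square has a second disputed edge. Therefore
\begin{equation}
\delta_0\le x(v)+x(v')+(P\chi)(e) \; .
\label{eq:second-edge}
\end{equation}
The row edges with a given label form two copies of $G$, and so do the column edges with a given label. The operator $P$ exchanges the two copies and acts between them by an operator within $\lambda_1$ of $J$. Thus $\chi^{\sf T}P\chi\le\lambda_1\mu+\mu^2/n$. Summing~(\ref{eq:second-edge}) over the disputed edges and using~(\ref{eq:x-norm}), we obtain
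\[
\delta_0\mu\le D\|x\|_2^2+\chi^{\sf T}P\chi\le\frac{\delta_0\mu}{2}+\Big(1+\frac{64}{\kappa^2}\Big)\frac{\mu^2}{n} \; .
\]
So $\mu\ge\mu_0n$, where $\mu_0=\delta_0/(2+128/\kappa^2)$, and hence $2D\eta\ge\mu_0$. Put $A=\max\{2D+1,\,2D/\mu_0\}$. In the present case $A\eta\ge1$, and the claim holds trivially.

Now let $m$ be arbitrary, and let $3A\eta<\delta$. For $\varphi\in\ff_2^m$, let $z^\varphi$ be the corresponding linear combination of the $m$ components of $z$. It violates at most $\eta n$ vertices, so there is a word $e^\varphi$ with at most $A\eta n$ nonzero blocks such that $z^\varphi+e^\varphi\in\Out$. The word $e^\varphi+e^{\varphi'}+e^{\varphi+\varphi'}$ is a codeword with fewer than $\delta n$ nonzero blocks, so it is zero. The map $\varphi\mapsto e^\varphi$ is therefore linear. A block that is nonzero in some $e^\varphi$ is then nonzero for at least half of all $\varphi$, and so there are at most $2A\eta n$ such blocks. Correcting each of the $m$ components of $z$ changes only these blocks. \hfill$\blacksquare$

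\end{document}
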